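# Rewarding Accuracy Squares the Sample Complexity of Fair Candidate Generation under 1/j Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair first-stage recommender must pass enough relevant items from each group to the second stage. Wang and Joachims certify this by choosing a rank threshold from logged clicks. They argue that their rules also give the operator a reason to build accurate relevance models and to collect more data, since both shrink the candidate set. We determine what it costs to guarantee these incentives.

We consider rules that see clicks on the model's own ranking, where rank $j$ is examined independently with probability $1/j$. For a fixed target, confidence and margin, certifying a threshold $t$ takes $\Theta(t)$ requests. It takes $\Theta(t^2)$ requests if a more accurate model must never receive a larger expected candidate set. A quadratic lower bound holds on every instance whose relevance decreases with rank. Allowing violations of relative size $\eta$ gives, for a target of one relevant item, the tight rate $\Theta\big(t\min\{t,\frac{\ln(1/\eta)}{\ln\ln(1/\eta)}\}\big)$. For the same target, a variance-adaptive rule whose expected candidate set never grows with more data must pay an iterated-logarithm factor, even though no optional stopping is involved.

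## 1 Introduction

In a two-stage recommender, a fast relevance model selects a candidate set, and a slower model ranks the candidates. The second stage cannot treat a group of items fairly if the first stage has discarded its relevant items. Wang and Joachims [1] therefore keep the top $\hat t$ items of each group. Their union rule and monotone rule choose $\hat t$ from click logs so that, with high probability, the expected number of relevant items kept reaches a target.

They also give an economic argument for this design. Suppose that a music service ranks independent artists poorly, or has few clicks on their songs. The rule then keeps more of these songs, and the service pays in latency. The service thus gains from improving its model and from gathering data for that group. This argument is not among their theorems. With finite data, the threshold depends on the noise in the clicks as well as on the quality of the model, so a better model can receive a larger candidate set.

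In this paper, we ask how far such rules can be improved while delivering these incentives. The two existing rules need at least order $t^2$ requests to certify a threshold $t$. We show that one can reduce this to order $t$, or guarantee the accuracy incentive at order $t^2$, but not both.

**Contributions.** We work in the position-based click model, with logs ranked by the model being calibrated. The table gives the number of requests needed for propensities $1/j$, fixed confidence and margin, a target of one relevant item, and a largest threshold of at least $2t$.

| Requirement | Requests |
|---|---|
| Validity only | $\Theta(t)$ |
| Accuracy rewarded up to slack $\eta$ | $\Theta\big(t\min\{t,\ \ln(1/\eta)/\ln\ln(1/\eta)\}\big)$ |
| Accuracy rewarded exactly | $\Theta(t^2)$ |

The main idea is that a rule that rewards accuracy must perform equally on all click distributions with the same click rates, including distributions that the click model cannot produce. Such a rule therefore cannot benefit from the independence of examinations.

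For general nonincreasing propensities, the resulting sample complexity is governed by $\sum_{j\le t}1/p_j$, and a simple *lottery rule* attains it. For the data incentive, we prove an iterated-logarithm lower bound. It is tight when the largest sample size is polynomial in the largest threshold.

## 2 Further Related Work

The rules in [1] build on risk-controlling prediction sets [2] and empirical Bernstein bounds. Sharper tests for nonnegative means are now available [3, 4, 5]. Our linear-sample baseline is a direct application of an inequality of Ming et al. [4]. Our lower bounds apply whichever test a rule uses.

Exact incentives from samples are studied in mechanism design through Bernoulli factories [6]. The lottery rule combines two classical devices: rounding bounded observations to coin flips [7], and Wilks' order-statistic limits [8]. Our extension lemma is a polynomial-identity argument in the tradition of Halmos [9]. What is new is that the accuracy incentive forces the loss incurred by rounding, and the exact rate at which slack removes that loss.

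For classification, every learner can be made monotone in the sample size at a small cost [10]. That result is an upper bound and involves no validity constraint. Known iterated-logarithm lower bounds [11, 12] concern sequential tests or time-uniform guarantees. Ours assumes only validity at each fixed sample size and monotonicity of an expectation. The matching upper bound is a standard time-uniform construction [3, 13].

## 3 Incentives in the First Stage

The guarantees in [1] hold group by group, so we fix one group. Let $T\ge2$ be the largest threshold, $U^\star\in(0,T)$ the target, and $\alpha\in(0,1/10]$ the failure probability.

For a random request, let $r_j\in\{0,1\}$ be the relevance of the item that the model ranks $j$-th. Write $u_j=\mathbb E r_j$ and $U(t)=\sum_{j\le t}u_j$. An *instance* is a law $P$ of $(r_1,\dots,r_T)$ with $U(T)\ge U^\star$, as assumed in [1]. The optimal threshold is $t^\star=\min\{t:U(t)\ge U^\star\}$.

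The clicks are $c_j=o_jr_j$. The examinations $o_j\sim\mathrm{Bernoulli}(p_j)$ are independent of each other and of $r$, with known propensities $1\ge p_1\ge\dots\ge p_T>0$. The experiments in [1] use inverse-rank propensities.

A *rule* maps the click vectors of $m$ independent requests, possibly at random, to a threshold $\hat t\in\{1,\dots,T\}$. For $\Delta\in(0,1]$, a rule is

- *valid* if $\Pr(\hat t\ge t^\star)\ge1-\alpha$ on every instance;
- *$(t,\Delta)$-efficient* if $\Pr(\hat t\le s)\ge3/4$ whenever $s\le t$ and $U(s)\ge(1+\Delta)U^\star$.

We call $P'$ *at least as accurate* as $P$ if $U_{P'}(s)\ge U_P(s)$ for all $s\le T$, so that its precision is no lower at any cutoff. Any two instances arise from two models in one environment: take $2T$ items and let the models rank different halves first.

**Definition 3.1.** A rule *rewards accuracy with slack $\eta$* if
$$\mathbb E_{P'}\hat t\le\mathbb E_P\hat t+\eta(T-1)$$
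whenever $P'$ is at least as accurate as $P$. It *rewards accuracy* if this holds with $\eta=0$.

**Definition 3.2.** Rules $\hat t_1,\dots,\hat t_M$ for sample sizes $1,\dots,M$ *reward data* if $\mathbb E_P\hat t_m$ is nonincreasing in $m$ on every instance.

Our proofs use the *saving* $\phi=(T-\hat t)/(T-1)\in[0,1]$, averaged over the rule's internal randomness. For a valid rule and $t\le T/2$,
$$t^\star=T\ \Rightarrow\ \mathbb E\phi\le\alpha,\qquad\qquad \Pr(\hat t\le t)\ge\tfrac34\ \Rightarrow\ \mathbb E\phi\ge\tfrac38. \tag{1}$$

## 4 The Cost of Guaranteed Incentives

We first give a baseline with no incentive requirement. We then treat the exact accuracy incentive, its approximate version, and the data incentive. Every rule below returns $T$ if no smaller threshold qualifies.

### 4.1 Threshold Selection without Incentives

Let $Z(s)=\sum_{j\le s}c_j/p_j$, and let $Z_i(s)$ be its value on request $i$. Its mean is $U(s)$, and its second moment is
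$$V(s)=\sum_{j\le s}\frac{u_j}{p_j}+\sum_{j\ne j'\le s}\mathbb E\,r_jr_{j'}\le\Big(\frac1{p_s}+s\Big)U(s). \tag{2}$$
Define
$$W_m(s,b)=\prod_{i\le m}\big(1-b+bZ_i(s)/U^\star\big).$$
The *betting rule* returns the smallest $s<T$ with $\max_{b\in[0,1]}W_m(s,b)\ge1/\alpha$.

**Proposition 4.1.** *The betting rule is valid. If $g=U(s)-U^\star>0$ and $m\ge16V(s)\ln(1/\alpha)/g^2$, then $\Pr(\hat t\le s)\ge1-\alpha$.*

*Proof.* By [4, Theorem 3.3], independent nonnegative variables $E_i$ with means at most $1$ satisfy
$$\Pr\Big(\max_{b\in[0,1]}\prod_i(1-b+bE_i)\ge1/\alpha\Big)\le\alpha.$$
Since $W_m(s,b)$ is nondecreasing in $s$, applying this at $s=t^\star-1$ proves validity.

Let $0<b\le b^\star:=gU^\star/(4V(s))$ and $y=b(Z(s)/U^\star-1)$. Since $V(s)\ge(U^\star+g)^2$, we have $b^\star\le1/16$. Thus $y\ge-1/2$ and $1/(1+y)\le1-y+2y^2$. Also $\mathbb Ey=bg/U^\star$ and $\mathbb Ey^2\le b^2V(s)/U^{\star2}$. Therefore
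$$\mathbb E[1/W_m(s,b)]\le\exp\big(-mbg/(2U^\star)\big). \tag{3}$$
At $b=b^\star$ the right side is at most $\alpha^2$, and Markov's inequality finishes the proof. ∎

### 4.2 A Lower Bound on Every Instance

For any law $\nu$ on $\{0,1\}^T$, write $\mathbb E^\nu\phi$ for the expected saving when the $m$ *click* vectors are drawn independently from $\nu$.

**Lemma 4.2 (Extension).** *If a rule rewards accuracy, then $\mathbb E^\nu\phi=\mathbb E^{\nu'}\phi$ for all laws $\nu,\nu'$ with the same coordinate means. Neither law has to be the click law of an instance.*

*Proof.* Let $\mathcal K$ be the linear map from relevance laws to click laws, extended to signed measures. It is the tensor product of the matrices $\left(\begin{smallmatrix}1&1-p_j\\0&p_j\end{smallmatrix}\right)$. It is therefore invertible, preserves total mass, and multiplies the $j$-th mean by $p_j$.

The function $F(\mu)=\int\phi\,d(\mathcal K\mu)^{\otimes m}$ is a polynomial on the affine space of signed measures of mass one. The measure $\omega=\mathcal K^{-1}(\nu'-\nu)$ has zero mass and zero means.

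Let $P$ have full support and $U(T)>U^\star$. For small $|\epsilon|$, both $P$ and $P+\epsilon\omega$ are instances, and each is at least as accurate as the other. Hence $\partial_\omega F(P)=0$. Such $P$ form a nonempty open subset of the affine space, so the polynomial $\partial_\omega F$ vanishes identically. Thus $F(\mathcal K^{-1}\nu)=F(\mathcal K^{-1}\nu')$. ∎

The proof uses the incentive only on an open set of instances. By continuity, it also suffices to require the incentive only for models that are strictly better at every cutoff.

**Theorem 4.3.** *Let a valid rule reward accuracy. On every instance,*
$$\mathbb E\hat t\ \ge\ \Big(1-\alpha-m\max_{j\ge t^\star}p_ju_j\Big)T.$$
*In particular, if $p_j=1/j$, $u_1\ge\dots\ge u_T$ and $t^\star\ge2$, then*
$$\mathbb E\hat t\ \ge\ \Big(1-\alpha-\frac{mU^\star}{t^\star(t^\star-1)}\Big)T.$$

*Proof.* If $t^\star=T$, the first bound follows from validity. Otherwise let $q=\max_{j\ge t^\star}p_ju_j>0$. Take an instance $P'$ with
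$$u'_j=u_j\ \ (j<t^\star),\qquad u'_j=0\ \ (t^\star\le j<T),\qquad u'_T=u_{t^\star}.$$
Its optimal threshold is $T$, so $\mathbb E_{P'}\phi\le\alpha$.

Define a click law $\nu$ as follows. Each rank $j<t^\star$ is clicked independently with probability $p_ju_j$. The other ranks share one coin of bias $q$. On tails, none of them is clicked. On heads, each is clicked independently with probability $p_ju_j/q$. Define $\nu'$ in the same way from $u'$, which is possible because $p_Tu_{t^\star}\le q$.

These laws have the click rates of $P$ and $P'$. The two logs can be coupled to agree unless one of the $m$ coins lands heads. By Lemma 4.2,
$$\mathbb E_P\phi=\mathbb E^\nu\phi\le\mathbb E^{\nu'}\phi+mq=\mathbb E_{P'}\phi+mq\le\alpha+mq.$$
This proves the first bound. For the second, $q=u_{t^\star}/t^\star$ and $(t^\star-1)u_{t^\star}\le U(t^\star-1)<U^\star$. ∎

For example, let $p_j=1/j$ and let every item be relevant independently with probability $0.002$. Take $U^\star=2$, $\alpha=0.1$, $m=38{,}000$ and any $T>2000$. Then $t^\star=1000$ and $V(2000)\le4018$. The betting rule keeps at most 2000 items with probability at least $0.9$. Every valid rule that rewards accuracy keeps at least $0.82\,T$ items in expectation, however large $T$ is.

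### 4.3 The Optimal Rule that Rewards Accuracy

Fix $t<T$. Let $B_t=\sum_{j\le t}1/p_j$ and $q=U^\star/B_t$, and assume $2U^\star\le p_tB_t$. The *lottery rule* has three steps.

1. Give each request at most one label. It receives label $j\le t$ with probability $c_j/(p_jB_t)$.
2. Independently draw $k$ from two adjacent integers so that $\Pr(\mathrm{Bin}(m,q)\ge k)=\alpha$.
3. Return the smallest $s\le t$ such that at least $k$ labels are at most $s$.

Write $\beta(x)=\Pr(\mathrm{Bin}(m,x)\ge k)$. For $x>q$, this is the power of the most powerful level-$\alpha$ test of bias $q$ against bias $x$.

**Theorem 4.4.** *Let $t<T$ and $2U^\star\le p_tB_t$.*

*(a) The lottery rule is valid and rewards accuracy. If $s\le t$ and $U(s)\ge(1+\Delta)U^\star$, then $\Pr(\hat t\le s)\ge\beta((1+\Delta)q)$. The rule is $(t,\Delta)$-efficient once $m\ge16B_t\ln(1/\alpha)/(U^\star\Delta^2)$.*

*(b) For every valid rule that rewards accuracy, some instance with $U(t)=(1+\Delta)U^\star$ has*
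$$\Pr(\hat t\le t)\le\frac{T-1}{T-t}\,\beta((1+\Delta)q).$$
*If $t\le T/2$, such a rule can be $(t,\Delta)$-efficient only if $m\ge B_t\ln(1/\alpha)/(24U^\star\Delta^2)$.*

At every sample size, the worst-case success probability of the lottery rule is thus optimal up to a factor that tends to $1$ as $T/t$ grows.

*Proof.* (a) A request receives a label at most $s\le t$ with probability exactly $U(s)/B_t$. Hence
$$\Pr(\hat t\le s)=\beta\big(U(\min\{s,t\})/B_t\big)\qquad(1\le s<T).$$
Since $\beta$ is nondecreasing and $\beta(q)=\alpha$, this gives validity, the incentive, and the success probability.

Let $n=mq$. By Chernoff bounds, the test that rejects at $(1+\Delta/2)n$ heads errs with probability at most $e^{-n\Delta^2/16}$ under both $q$ and $(1+\Delta)q$. For the stated $m$ this is at most $\alpha$, so $\beta((1+\Delta)q)\ge1-\alpha$.

(b) For $x\le2q$, let $P_x$ have independent relevances with $u_j=x/p_j$ for $j\le t$, $u_T=1$, and all other $u_j=0$. These are probabilities because $2q\le p_t$, and $U(t)=xB_t$.

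By Lemma 4.2, $\mathbb E_{P_x}\phi$ is unchanged if the top $t$ ranks are all clicked with probability $x$ and otherwise none is clicked. It is therefore the mean of a $[0,1]$-valued statistic of $m$ coins of bias $x$.

For $x$ just below $q$, the law $P_x$ is an instance with $t^\star=T$. By (1) and continuity, the mean is at most $\alpha$ at $x=q$. By the Neyman–Pearson lemma, it is at most $\beta((1+\Delta)q)$ at $x=(1+\Delta)q$. The first claim follows from $\mathbb E\phi\ge\frac{T-t}{T-1}\Pr(\hat t\le t)$.

If the rule is efficient and $t\le T/2$, the latter mean is at least $3/8$ by (1). Data processing for the binary relative entropy, with $\alpha\le1/10$ and $q\le1/2$, gives
$$\tfrac1{12}\ln\tfrac1\alpha\le\tfrac38\ln\tfrac1\alpha-0.662\le\mathrm{kl}\big(\tfrac38\,\|\,\alpha\big)\le m\,\mathrm{kl}\big((1+\Delta)q\,\|\,q\big)\le2mq\Delta^2. \tag{4}$$
This is the second claim. ∎

**Corollary 4.5.** *Let $p_j=1/j$ and $4U^\star\le t\le T/2$. Up to absolute constants, the smallest $m$ that admits a valid $(t,\Delta)$-efficient rule is*
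$$\frac{t\ln(1/\alpha)}{U^\star\Delta^2}\ \text{ in general,}\qquad\text{and}\qquad\frac{t^2\ln(1/\alpha)}{U^\star\Delta^2}\ \text{ if the rule must reward accuracy.}$$

*Proof.* The second rate is Theorem 4.4 with $B_t=t(t+1)/2$. The first upper bound follows from Proposition 4.1, since (2) gives $V(s)/g^2\le4t/(U^\star\Delta^2)$.

For the first lower bound, make the top $t$ items all relevant with probability $x$ and otherwise all irrelevant. Make rank $T$ always relevant and the rest irrelevant. The log is a randomized function of $m$ coins of bias $x$, so the argument for (4) applies with $q=U^\star/t$. ∎

### 4.4 Approximate Incentives

Lemma 4.2 relies on an exact identity. The next theorem measures how much of the cost remains when small violations are allowed.

**Theorem 4.6.** *Let $p_j=1/j$, $U^\star=1$, $5\le t\le T/2$ and $0<\eta\le1/16$. Put $\ell=\ln(1/\eta)/\ln\ln(1/\eta)$. The smallest $m$ that admits a valid $(t,\Delta)$-efficient rule rewarding accuracy with slack $\eta$ satisfies*
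$$\frac c\Delta\,t\min\{t,\ell\}\ \le\ m\ \le\ C_{\alpha,\Delta}\,t\min\{t,\ell\},$$
*where $c>0$ is absolute and $C_{\alpha,\Delta}$ depends only on $\alpha$ and $\Delta$.*

The proof is in Appendix B. For fixed $\alpha$ and $\Delta$, a linear number of requests allows only constant slack, while exponentially small slack is needed to force the full quadratic cost.

### 4.5 The Incentive to Collect Data

We say that rules $\hat t_1,\dots,\hat t_M$ have *penalty $L$* if, for all $m\le M$, all $s<T$ and all instances,
$$U(s)\ge U^\star+\sqrt{L\,V(s)/m}\quad\Longrightarrow\quad\Pr(\hat t_m\le s)\ge3/4.$$
This is the form of a variance-adaptive guarantee. By Proposition 4.1, the betting rule has penalty $16\ln(1/\alpha)$ for all $M$ and $T$.

**Theorem 4.7.** *Let $p_j=1/j$ and $U^\star=1$, and let $\min\{M,T\}$ exceed an absolute constant. Valid rules that reward data and have penalty $L$ satisfy*
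$$L\ge c\ln\ln\min\{M,T\},$$
*where $c>0$ is absolute. Conversely, there are valid rules that reward data and have penalty $O(\ln\ln M+\ln(1/\alpha))$.*

The proof is in Appendix C. For fixed $\alpha$, the bounds match whenever $\ln\ln M=O(\ln\ln T)$. We do not determine the optimal penalty for larger $M$.

## 5 Comparison with Existing Rules

Throughout this section, $p_j=1/j$. Both rules of [1] can return $s<T$ only if
$$\hat U_\lambda(s)-\sqrt{\frac{2\hat\sigma_s^2\ln(2/\alpha')}{m}}-\frac{7s\lambda\ln(2/\alpha')}{3(m-1)}\ \ge\ U^\star. \tag{5}$$
Here $\hat U_\lambda(s)$ and $\hat\sigma_s^2$ are the sample mean and variance of $\sum_{j\le s}\min\{\lambda,1/p_j\}c_j$. The union rule takes the first such $s$, with $\alpha'=\alpha/(T-1)$. The monotone rule takes the first $s$ from which (5) holds up to $T-1$, with $\alpha'=\alpha$.

### 5.1 How much data do the existing rules need?

They need $\Omega(t^2\ln(1/\alpha)/U^\star)$ requests to be $(t,\Delta)$-efficient, for every clipping level $\lambda$ and all $4U^\star\le t<T$.

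To see this, place total relevance $2U^\star$ on the ranks in $(t/2,t]$ and none elsewhere. Then $\mathbb E\hat U_\lambda(t)\le4\lambda U^\star/t$. Returning $\hat t\le t$ requires (5) at some $s\in(t/2,t]$, and hence $\hat U_\lambda(t)\ge t\lambda\ln(2/\alpha)/m$. By Markov's inequality, this has probability at most $4mU^\star/(t^2\ln(2/\alpha))$.

### 5.2 Do the existing rules reward accuracy?

They do not. Fix $\lambda\ge2$, $U^\star=1$ and $T\ge3$, and let $z=\sqrt{2\ln(2/\alpha')}$. Take $u_1=1/2$, $u_2=1/2+z/\sqrt m$, and all other $u_j=0$.

Couple $r_1$ and $r_2$ to overlap either as little or as much as possible. The two instances are equally accurate, but the variance of $Z(2)$ tends to $\sigma^2=1/2$ in one and to $\sigma^2=3/2$ in the other. By the central limit theorem, each rule returns $2$ with limiting probability $\Phi(z/\sigma-z)$, and $T$ otherwise. For $\alpha'=0.1$, these probabilities are about $0.84$ and $0.33$.

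### 5.3 Can the quadratic cost be avoided?

Besides allowing slack, two changes to the problem restore a linear rate.

First, one can reward only improvements that hold on every request, so that each prefix always contains at least as many relevant items as before. Keep each click at rank $j\le t$ with probability $j/t$, which makes all propensities $1/t$. Then run the betting rule on thresholds up to $t$. Giving the $i$-th relevant item the same examination coin under both models shows that the better model has no smaller $Z(s)$, and hence no larger $\hat t$. By (2), $V(s)\le2tU(s)$ still holds.

Second, one can change the logging policy. Show a uniformly random one of the top $t$ items in a slot that is always examined, and use its rank as the label if it is clicked. The proof of Theorem 4.4(a) then applies with $t$ in place of $B_t$.

## 6 Conclusion

We showed that the incentives attributed to fair threshold selection have a statistical cost. With rank-ordered logs and independent $1/j$ examinations, exactly rewarding accuracy raises the sample complexity from $t$ to $t^2$, and the lottery rule is optimal. We also determined how the cost falls when small violations are allowed, and showed that rewarding data costs variance-adaptive rules an iterated logarithm. An operator who needs the exact accuracy incentive at linear cost can obtain it by randomizing one slot of the logging policy.

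## A An Extrapolation Lemma

Both remaining lower bounds use the following estimate. Its proof is the usual combination of truncation and Chebyshev extrapolation; compare [14].

**Lemma A.1.** *Let $G$ be entire with $|G(z)|\le2e^{a|z|}$, where $a\ge1$. If $x_0\ge2$ and $|G(x_0)|\ge1/8$, then $\max_{[0,1]}|G|\ge(4x_0)^{-24ax_0}$.*

*Proof.* Let $\delta=\max_{[0,1]}|G|$ and $d=\lceil22ax_0\rceil\ge44$. For $i>d$, Cauchy's estimate bounds the $i$-th Taylor coefficient by $2(ea/i)^i\le2(8x_0)^{-i}$. The Taylor polynomial of degree $d$ thus has error at most $(8x_0)^{-d}$ on $[0,1]$ and at most $8^{-d}$ at $x_0$.

By the extremal property of Chebyshev polynomials, a polynomial of degree $d$ bounded by $1$ on $[0,1]$ is bounded by $(4x_0)^d$ at $x_0$. Hence
$$1/8\le8^{-d}+2^{-d}+\delta(4x_0)^d.$$
It follows that $\delta\ge(4x_0)^{-d}/16\ge(4x_0)^{-24ax_0}$. ∎

## B Proof of Theorem 4.6

**Lower bound.** Averaging over orderings of the requests changes no expectation, so assume that $\phi$ is symmetric.

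For $x\in[0,1]$, let $R_x$ have independent relevances with $u_j=xj/t$ for $j\le t$, $u_T=1$, and all other $u_j=0$. All mixtures of these laws are instances. Under the click law $\nu_x$ of $R_x$, the top $t$ clicks are independent $\mathrm{Bernoulli}(x/t)$.

The same formula defines a probability law $\nu_x$ for every $x\in[0,t]$. For complex $z$, it defines a measure $\nu_z$ of mass one with
$$\|\nu_z\|_1\le(1+2|z|/t)^t\le e^{2|z|}.$$

*Step 1: a steep point.* Let $P_w=(1-w)R_0+wR_1$ and $w_0=2/(t+1)\le1/3$. Then $U(t)=w/w_0$ under $P_w$. By (1) and continuity, $\mathbb E_{P_w}\phi$ rises by at least $1/4$ between $w_0$ and $(1+\Delta)w_0$. Fix $w$ in this interval at which its derivative is at least $1/(4\Delta w_0)$.

Let $\psi(c)\in[0,1]$ be the expected saving when the first request has clicks $c$ and the others come from $P_w$. Define
$$D(z)=\int\psi\,d(\nu_z-\nu_0),\qquad G(z)=D(z)-zD(1),\qquad n=mw_0,\qquad x_0=8n\Delta.$$
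The derivative above equals $mD(1)$, so $x_0D(1)\ge2$. Since $D(1)\le1$, we get $x_0\ge2$ and $n\ge1/4$.

Because $m=x_0(t+1)/(16\Delta)$, it suffices to show that $x_0=\Omega(\min\{t,\ell\})$. Assume $x_0\le t$. Then $\nu_{x_0}$ is a probability law, so $D(x_0)\le1$ and $G(x_0)\le-1$. Centering $\psi$ at $1/2$ gives $|D(z)|\le e^{2|z|}$, and hence $|G(z)|\le2e^{2|z|}$.

*Step 2: $G$ is small on $[0,1]$.* For $x\in[0,1]$, let $\omega=R_x-(1-x)R_0-xR_1$. It has zero mass, zero means, and $\|\omega\|_1\le2$. Since $w_0\le w\le2w_0$ and $3w_0\le1$, the measure $P_w+\epsilon w_0\omega$ is an instance for $\epsilon\in[0,1]$. It is exactly as accurate as $P_w$.

Its expected saving $h(\epsilon)$ therefore satisfies $|h(\epsilon)-h(0)|\le\eta$. Differentiating the $m$-fold product measure gives
$$h'(0)=nG(x),\qquad |h''|\le\tfrac12m^2w_0^2\|\omega\|_1^2\le2n^2,$$
where the factor $\frac12$ comes from centering $\phi$. Taylor's theorem at $\epsilon=\sqrt\eta/n\le1$ yields $|G(x)|\le2\sqrt\eta$.

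*Step 3: extrapolation.* Lemma A.1 with $a=2$ gives $2\sqrt\eta\ge(4x_0)^{-48x_0}$. Thus $\ln(1/\eta)\le97x_0\ln(4x_0)$, which implies $x_0=\Omega(\ell)$.

**Upper bound.** Theorem 4.4 gives $O_{\alpha,\Delta}(t^2)$, so it remains to attain $O_{\alpha,\Delta}(t\ell)$. Let
$$n=\lceil64\ln(1/\alpha)/\Delta^2\rceil,\qquad k=\lceil(1+\Delta/4)n\rceil.$$
Choose an integer $K=O_{\alpha,\Delta}(\ell)$ such that $\tau:=(e/K)^K\le\min\{\eta/k,\Delta/4\}$. Put $B=(K+1)t$ and $m=nB$.

A request with $Z(t)\le B$ receives label $j\le t$ with probability $jc_j/B$. Other requests receive no label. The rule returns the $k$-th smallest label.

The variables $io_i/t$ for $i\le t$ are independent, lie in $[0,1]$, and have total mean $1$. By Chernoff's bound, $\Pr(\sum_{i\le t}io_i>Kt)\le\tau$. Conditioning on $c_j=1$ does not affect the other examinations, so given this event $Z(t)\le B$ with probability at least $1-\tau$. Therefore, for $s\le t$,
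$$(1-\tau)\,U(s)/B\ \le\ \Pr(\text{label}\le s)\ \le\ U(s)/B.$$
Since $(1-\tau)(1+\Delta)\ge1+\Delta/2$, the Chernoff bounds in Theorem 4.4(a), with $\Delta/2$ in place of $\Delta$, give validity and efficiency.

Finally, let $\beta(x)=\Pr(\mathrm{Bin}(m,x)\ge k)$. Deleting each success independently with probability $\tau$ shows that $\beta((1-\tau)x)\ge\beta(x)-k\tau$. If $P'$ is at least as accurate as $P$, it follows that
$$\Pr\nolimits_{P'}(\hat t\le s)\ge\Pr\nolimits_P(\hat t\le s)-\eta\qquad(s<T).$$
Summing over $s$ gives slack $\eta$. ∎

## C Proof of Theorem 4.7

**Lower bound.** Let $N=\min\{M,T\}$ be large. We may assume $1\le L\le\ln\ln N$. Set $K=\lfloor\sqrt{\ln N}\rfloor\ge\max\{4,2L\}$ and $t_k=K^{2k}$ for $k\le K$.

Let $P(x_1,\dots,x_k)$ have independent relevances with $u_1=1/2$, $u_{t_i}=x_i$ for $i\le k$, $u_T=1$, and all other $u_j=0$. We choose the $x_k$ in order. Given $x_1,\dots,x_{k-1}$, define
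$$g_k=\tfrac12-\sum_{i<k}x_i,\qquad m_k=\Big\lceil\frac{3Lt_k}{g_k}\Big\rceil,\qquad f_k(x)=\mathbb E_{P(x_1,\dots,x_{k-1},x)}\phi_{m_k},$$
where $\phi_m$ is the saving of $\hat t_m$. Let $x_k$ maximize $f_k$ on $[0,g_k/2]$.

Then $g_k/2\le g_{k+1}\le g_k$, and the $m_k$ increase. For large $N$,
$$t_k\le m_k\le4Lt_k/g_k\le4L(2K^2)^K\le\sqrt N.$$
So every $m_k$ is at most $M$, and every $t_k$ is at most $T/2$.

*Step 1: some $f_k$ is nearly flat.* Let $k\ge2$ and $x\in[0,g_k/2]$. Among $m_{k-1}$ requests, rank $t_k$ is clicked with probability at most $m_{k-1}x/t_k\le2L/K^2\le1/K$. Since the rules reward data,
$$f_k(x)\ \ge\ \mathbb E_{P(x_1,\dots,x_{k-1},x)}\phi_{m_{k-1}}\ \ge\ f_{k-1}(x_{k-1})-1/K.$$
The oscillation of $f_k$ on $[0,g_k/2]$ is thus at most $f_k(x_k)-f_{k-1}(x_{k-1})+1/K$. These bounds sum to at most $2$ over $k=2,\dots,K$. Fix a $k$ whose oscillation is at most $2/(K-1)$.

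*Step 2: this $f_k$ must rise.* At $x=0$ we have $t^\star=T$, so $f_k(0)\le\alpha$. At $x=2g_k\le1$ we have $U(t_k)=1+g_k$.

The numbers $t_ig_i$ are at least $8$ and grow by a factor of at least $8$ at each step. By (2) and independence,
$$V(t_k)\le\tfrac12+\tfrac12\sum_{i<k}t_ig_i+2t_kg_k+\tfrac94\le3t_kg_k.$$
Hence $LV(t_k)/m_k\le g_k^2$. The penalty guarantee and (1) give $f_k(2g_k)\ge3/8$.

*Step 3: extrapolation.* The polynomial $f_k(x)$ is the mean of a $[0,1]$-valued statistic of $m_k$ coins of bias $x/t_k$. Thus $|f_k(z)|\le(1+2|z|/t_k)^{m_k}$ for complex $z$.

The function $G(z)=f_k(zg_k/2)-f_k(0)$ therefore satisfies $|G(z)|\le2e^{4L|z|}$ and $G(4)\ge1/4$. Lemma A.1 gives
$$2/(K-1)\ge16^{-384L},$$
so $L=\Omega(\ln\ln N)$.

**Upper bound.** Let $\hat t_m$ be the smallest $s<T$ such that $W_{m'}(s,2^{-i})\ge i(i+1)/\alpha$ for some $m'\le m$ and $i\ge1$. This threshold never increases as requests are added, so the rules reward data.

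At $s=t^\star-1$, each $W_{m'}(s,2^{-i})$ is a nonnegative supermartingale in $m'$. Ville's inequality, a union bound over $i$, and monotonicity in $s$ give validity.

Suppose that $g=U(s)-1\ge\sqrt{LV(s)/m}$. Choose $i$ with $2^{-i}\in(b^\star/2,b^\star]$. By (3) and Markov's inequality, $W_m(s,2^{-i})\ge e^{L/16}/4$ with probability at least $3/4$.

Let $I=\lceil\log_2(2M)\rceil$. If $i>I$, comparing the products factor by factor gives
$$W_m(s,2^{-I})\ge(1-2^{-I})^m\,W_m(s,2^{-i})\ge W_m(s,2^{-i})/2.$$
In either case, some index at most $I$ reaches $e^{L/16}/8$ with probability at least $3/4$. The rules therefore have penalty $L=16\ln\big(8I(I+1)/\alpha\big)$. ∎
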